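# Local Maxima of the Likelihood in the Equal-Weight Convolution Sieve

Claude

*Autonomous unpublished manuscript*

## I. Introduction

This paper asks what one can find by climbing the likelihood in one of Geman's sieves. Let $x_1,\dots,x_n$ be i.i.d. with density $\alpha_0$, and let $\varphi$ be the standard normal density. For $y\in\mathbb R^n$ put

$$\alpha_y(x)=\frac1{n\sigma_n}\sum_{j=1}^n\varphi\Big(\frac{x-y_j}{\sigma_n}\Big). \tag{I.1}$$

The choice $y_j=x_j$ gives the kernel estimator. Geman [2] (see also Geman and Hwang [3], Jones and Henderson [8]) proposed choosing $y$ by maximum likelihood. The densities (I.1) form his sieve $S_n^2$, offered as an easier computational problem than the convolution sieve $S_n$ of all Gaussian mixtures of width $\sigma_n$. He proved that the set $A_n^2$ of global maxima is consistent when $n^{1/4-\varepsilon}\sigma_n\to\infty$.

The log likelihood is concave over $S_n$, but it is not concave in $y$, and a numerical search can promise only a local maximum. So let $M_n$ be the set of all $\alpha_y$ such that $y$ is a local maximizer of $\prod_i\alpha_y(x_i)$. *For which kernel widths is every member of $M_n$ consistent?*

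We write $\|\cdot\|$ for the $L_1$ norm, and assume throughout:

A1. $\alpha_0$ is positive and Lipschitz on $[0,1]$, and zero elsewhere.

A2. $\sigma_n=n^{-a+o(1)}$ for some $0<a<1$.

The global maxima turn out to be consistent for every such $a$. For the local maxima there is a threshold at $a=1/2$. If $a<1/2$, all of them converge to $\alpha_0$. If $a>1/2$, then **every density on $[0,1]$ is a limit of local maxima**, whatever the true density. We also find the exact exponent of the error of the worst local maximum, which changes form at $a=1/3$.

Convergence rates for Gaussian mixture sieves, such as those of Ghosal and van der Vaart [4], concern global or nearly global maxima. Work on local maxima has mostly taken the truth to be a finite mixture. For well separated components, Jin et al. [7] found bad local maxima of the equal-weight population likelihood, and Chen et al. [1] described the structure of all its local maxima. Zhou et al. [12] showed that extra components with adjustable weights let gradient EM avoid them. In [5], sampling noise is shown to turn a particular saddle point of a three-component fit into a local maximum. Here there are no clusters in the truth, there are as many components as observations, and the results concern all local maxima of the sample likelihood. We know of no earlier positive or negative result in this setting.

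Section II treats wide kernels and section III narrow ones. Section IV discusses where to start the search. The arguments in these sections are informal, and complete proofs are in the Appendix.

## II. Wide Kernels

Measure length in units of $\sigma_n$. The data then occupy an interval of length $R=1/\sigma_n$, with about $N=n\sigma_n$ observations per unit. Suppose for the moment that $\alpha_0$ is uniform, and ignore the endpoints. Write $p$ for the fitted density and $s=p'/p$. Let $\mu$ give mass $1/N$ to each observation, so that $\nu=\mu-dx$ is noise of size $N^{-1/2}$.

At a local maximum nothing is gained by spreading the kernels apart. Summed over the kernels, this says roughly that

$$0\ge\int\frac{p''}{p}\,d\mu=\int(s'+s^2)\,d\mu\approx\int s^2\,dx+\int s'\,d\nu .$$

Hence $s$ should be of size at most $N^{-1/2}$. Over the whole interval, $\log p$ could then drift by $RN^{-1/2}$, which is small only if $a<1/3$.

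To do better, observe that nothing is gained by sliding together all the kernels between two points $t_1$ and $t_2$. This says roughly that $\int_{t_1}^{t_2}s\,d\mu=0$, or

$$\log p(t_2)-\log p(t_1)\approx-\int_{t_1}^{t_2}s\,d\nu .$$

The integrand is a product of two factors of size $N^{-1/2}$. The drift is therefore only $R/N=1/(n\sigma_n^2)$.

**Theorem 1.** There is a constant $C$ such that, with probability one, for all large $n$,

$$\sup_{\alpha\in M_n}\|\alpha-\alpha_0\|\le C(\log n)^{13}\Big(\sigma_n+\frac1{n\sigma_n^2}\Big).$$

The proof uses only that $y$ is a local maximizer in each coordinate separately.

## III. Narrow Kernels

### A. Pinning

A drift of nearly $1/N$ per unit can actually be sustained. Consider the maximum likelihood solution $p^*$ in the full sieve $S_n$. The marginal value of a kernel at $u$ is

$$D^*(u)=\int\frac{\varphi(x-u)}{p^*(x)}\,\mu(dx).$$

This equals 1 at the atoms of the mixing distribution and is at most 1 elsewhere. We show that sampling noise gives $D^*$ dips of depth about $1/N$ all along the interval. We also show that the dips survive when the masses of the atoms are multiplied by a slowly varying factor. Surplus kernels would do better in another part of the interval, but cannot cross the dips to get there.

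**Theorem 2.** Let $a>1/3$, and fix $\kappa>0$ and $K\ge1$. Let $B_n$ be the set of densities $\beta$ on $[0,1]$ such that $\beta/\alpha_0$ has values in $[1/K,K]$ and Lipschitz constant at most $n^{-\kappa}/(n\sigma_n^2)$. With probability one,

$$\sup_{\beta\in B_n}\ \inf_{\alpha\in M_n}\|\alpha-\beta\|\le \frac{n^{o(1)}}{\sqrt{n\sigma_n}}
\qquad\text{and}\qquad
\sup_{\alpha\in A_n^2}\|\alpha-\alpha_0\|\le \frac{n^{o(1)}}{\sqrt{n\sigma_n}} .$$

### B. The Worst Local Maximum

The two theorems meet, and give the following answer to our question.

**Theorem 3.** With probability one,

$$\sup_{\alpha\in M_n}\|\alpha-\alpha_0\|=
\begin{cases}n^{-a+o(1)},&0<a\le1/3,\\ n^{-(1-2a)+o(1)},&1/3\le a\le1/2.\end{cases}$$

If $1/2<a<1$, then with probability one $\inf_{\alpha\in M_n}\|\alpha-\beta\|\to0$ for every density $\beta$ on $[0,1]$.

For $a\le1/3$ the proof shows that all local maxima have the same error exponent as the global ones. For $1/3<a<1/2$ all are consistent, but some are worse than the global ones by a power of $n$. For $a>1/2$ the limit of the set $M_n$ no longer depends on $\alpha_0$.

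## IV. Starting from the Kernel Estimator

The inconsistent maxima can be avoided. The following is an application of a standard argument (see van de Geer [11]).

**Proposition 1.** Let $T_n$ be the set of $\alpha\in S_n$ whose likelihood is at least that of the kernel estimator. For every $0<a<1$, $\sup_{\alpha\in T_n}\|\alpha-\alpha_0\|\to0$ a.s.

So an ascent method started at $y_j=x_j$ is always consistent. For $a<1/2$, any start that leads to a local maximum will do. For $a>1/2$, convergence to a local maximum is by itself no evidence of a good fit.

We have not determined the basins of attraction of the bad maxima, nor the exact transition at $a=1/2$. Theorem 1 gives consistency when $n\sigma_n^2/(\log n)^{13}\to\infty$, while our inconsistent maxima require $n\sigma_n^2$ to decay like a power of $n$.

## References

1. Chen, Y., Song, D., Xi, X. and Zhang, Y. Local minima structures in Gaussian mixture models. arXiv:2009.13040.
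2. Geman, S. Sieves for nonparametric estimation of densities and regressions. Reports in Pattern Analysis No. 99, Brown University, 1981.
3. Geman, S. and Hwang, C.R. Nonparametric maximum likelihood estimation by the method of sieves. Annals of Statistics, Vol. 10, 401–414, 1982.
4. Ghosal, S. and van der Vaart, A.W. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. Annals of Statistics, Vol. 29, 1233–1263, 2001.
5. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252.
6. Gröchenig, K., Romero, J.L. and Stöckler, J. Sharp results on sampling with derivatives in shift-invariant spaces and multi-window Gabor frames. Constructive Approximation, Vol. 51, 1–25, 2020.
7. Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M.J. and Jordan, M. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. arXiv:1609.00978.
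8. Jones, M.C. and Henderson, D.A. Maximum likelihood kernel density estimation: on the potential of convolution sieves. Computational Statistics and Data Analysis, Vol. 53, 3726–3733, 2009.
9. Lindsay, B.G. The geometry of mixture likelihoods: a general theory. Annals of Statistics, Vol. 11, 86–94, 1983.
10. Polyanskiy, Y. and Wu, Y. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
11. van de Geer, S. Hellinger-consistency of certain nonparametric maximum likelihood estimators. Annals of Statistics, Vol. 21, 14–44, 1993.
12. Zhou, M., Xu, W., Fazel, M. and Du, S.S. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584.

# Appendix

## II. Wide Kernels

Notation (all observations and kernel locations are now divided by $\sigma_n$):

1. $R=1/\sigma_n$, $N=n\sigma_n$, $\tau=N^{-1/2}\log n$.
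2. $c,C$ are positive constants, independent of $n$, which may change from line to line. Statements hold almost surely for all large $n$.
3. $f(x)=\alpha_0(\sigma_nx)$. On $[0,R]$, $c\le f\le C$ and $|f'|\le C/R$.
4. $\mu=N^{-1}\sum_i\delta_{x_i}$ and $\nu=\mu-f\,dx$.
5. $G=N^{-1}\sum_j\delta_{y_j}$ and $p=\varphi*G$, so that $\|\alpha_y-\alpha_0\|=R^{-1}\int|p-f|$.
6. $\Lambda(y)=\sum_i\log p(x_i)$ and $s=p'/p$.
7. $w_j(x)=\varphi(x-y_j)/(Np(x))$, so that $\sum_jw_j=1$.
8. $\langle g\rangle(x)=\sum_jg(y_j)w_j(x)$.

At a local maximizer, $\partial_j\Lambda=0$ and $\partial_j^2\Lambda\le0$. That is,

$$\int w_j\,(x-y_j)\,d\mu=0, \tag{A.1}$$

$$\int w_j\,\big((x-y_j)^2-1\big)\,d\mu\le\int w_j^2\,(x-y_j)^2\,d\mu . \tag{A.2}$$

By (A.1), every $y_j$ lies in $[0,R]$. For arbitrary $y$, separating the kernels within $3\sqrt{\log n}+2$ of $x$ from the rest gives

$$p(x')\le e^{C\sqrt{\log n}}p(x)+n^{-2}\qquad(|x-x'|\le2). \tag{A.3}$$

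**Lemma 1.** For every interval $J\subset[0,R]$ with $|J|\ge1$, and every Lipschitz $h$,

$$c|J|\le\mu(J)\le C|J|,\qquad \Big|\int_Jh\,d\nu\Big|\le C\tau\int_J(|h|+|h'|).$$

*Proof:* Bernstein's inequality gives $P(|\nu(I)|>\tau/2)\le2e^{-c\log^2n}$ for each interval $I$ of length at most 3. Apply Borel–Cantelli to the $O(n^2)$ relevant intervals with endpoints in $N^{-1}\mathbb Z$. By monotonicity, $|\nu(I)|\le\tau$ for all intervals of length at most 2. Now cut $J$ into pieces with lengths in $[1,2]$, and integrate by parts on each. □

**Lemma 2.** Fix $r,M,A>0$ and $k\ge0$. Let $h$ be analytic and bounded by $M$ in the complex $r$-neighborhood of an interval $I$, where $1\le|I|\le2$. Then

$$\max_I|h^{(k)}|\le C(\log n)^{2k+2}\int_I|h|+n^{-A}.$$

*Proof:* The Chebyshev series of $h$ converges geometrically. So some polynomial $q$ of degree $m=O(\log n)$ is within $n^{-A-1}$ of $h$ in $C^k(I)$. Markov's inequality $\max|q'|\le2m^2\max|q|$ gives both $\max|q^{(k)}|\le Cm^{2k}\max|q|$ and $\max|q|\le Cm^2\int_I|q|$. □

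Call kernel $j$ *crowded* if $p(y_j)\ge N^{-1/2}$.

**Lemma 3.** Suppose (A.1) and (A.2) hold for all $j$. For every unit interval $I$ and every $x\in[0,R]$,

$$\sum_{y_j\in I,\ j\text{ crowded}}w_j(x)\le Ce^{-c\operatorname{dist}(x,I)} .$$

If $p(x)\ge N^{-1/2}$, the same bound holds for the sum over all $y_j\in I$.

*Proof:* Since $1/w_j$ is a sum of exponentials of linear functions, $\log w_j$ is concave.

Let $j$ be crowded. We first show that $w_j\le1/2$ on $[0,R]$. Suppose instead that $w_j(y_j+b)>1/2$, where $y_j+b\in[0,R]$ and, by symmetry, $b\ge0$. Then $p(y_j+b)<1/N$, so $b>2$ by (A.3). Also $w_j(y_j+b)\ge N^{1/2}w_j(y_j)$. Concavity gives

$$w_j(y_j+u)\ge N^{1/4}w_j(y_j)\quad(b/2\le u\le b),\qquad w_j(y_j-u)\le e^{-u/b}w_j(y_j)\quad(u\ge0).$$

By Lemma 1, the positive part of the integral (A.1) is at least $cb^2N^{1/4}w_j(y_j)$, while the negative part is at most $Cb^2w_j(y_j)$. This is a contradiction.

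Now (A.2) gives $\int w_j(x-y_j)^2d\mu\le2\int w_j\,d\mu$. So at least half of $\int w_j\,d\mu$ comes from $[y_j-2,y_j+2]\cap[0,R]$. Let $M=w_j(x_0)$ be the maximum of $w_j$ on this set. Then $\int w_j\,d\mu\le CM$, and the interval $\{x\in[0,R]:w_j(x)\ge M/e\}$ has length less than some constant $C_1$. By concavity,

$$w_j(x)\le Me^{-|x-x_0|/C_1}\qquad(x\in[0,R],\ |x-x_0|\ge C_1).$$

If $I$ contains $k$ kernels, including $y_j$, then $w_j(x)\le C/k$ for $|x-y_j|\le C_1+2$, directly from the definition. Thus $w_j(x)\le Ck^{-1}e^{-c|x-y_j|}$ on $[0,R]$. Summing proves the first statement.

If $I$ contains an uncrowded kernel, then $G(I)\le CN^{-1/2}$. The sum over all $y_j\in I$ is then at most $CN^{-1/2}\varphi(\operatorname{dist}(x,I))/p(x)$, which proves the second statement. □

**Theorem 1.** If (A.1) and (A.2) hold for all $j$, then $R^{-1}\int|p-f|\le C\epsilon$, where $\epsilon=(\log n)^{13}(1/R+R/N)$.

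*Proof:* We may assume $\epsilon\le1$. The kernels lie in $[0,R]$, so $\int_0^Rp\ge R/3$. Let $J$ be a component of $\{x\in[0,R]:p(x)\ge1/\log n\}$ containing a point where $p\ge1/3$. All kernels in $J$ are crowded. We will eventually see that $J=[0,R]$.

For $x\in J$ and complex $\zeta$,

$$\frac{p(x+\zeta)}{p(x)}=e^{-\zeta^2/2}\sum_jw_j(x)e^{\zeta(y_j-x)},\qquad
\langle g\rangle(x+\zeta)=\frac{\sum_jg(y_j)w_j(x)e^{\zeta(y_j-x)}}{\sum_jw_j(x)e^{\zeta(y_j-x)}} .$$

By Lemma 3 the last denominator is within $1/2$ of 1 when $|\zeta|\le c$. So $s$ is analytic and bounded by $C$ in a complex neighborhood of $J$ of fixed width. In particular $|J|\ge1$, since $p$ cannot fall from $1/3$ to $1/\log n$ within a unit distance. Lemma 3 and Cauchy's estimates also give, for $x\in J$,

$$|\langle g\rangle(x)-g(x)|+\sum_{k=1}^3|\langle g\rangle^{(k)}(x)|\le C\sup_u|g(u)-g(x)|\,e^{-c|u-x|}. \tag{A.4}$$

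*The second-order conditions.* Put

$$d(x)=\operatorname{dist}(x,\mathbb R\setminus J),\qquad \rho=1+d,\qquad \Psi=\langle d\rangle,\qquad S^2=\int_J\rho s^2 .$$

By (A.4), $\Psi-d$ and the first three derivatives of $\Psi$ are bounded on $J$.

Multiply (A.2) by $d(y_j)$ and sum over $j$. For $x\notin J$ we have $d(y_j)\le|x-y_j|$, so by Lemma 3 such $x$ contribute $O(1)$ to both sides. On $J$ we have $w_j\le\tau^2$. Hence

$$\int_JH\,d\mu\le C+C\tau^2R^2,\qquad\text{where }\ H=\frac{(\Psi p)''}{p}=(\Psi'+\Psi s)'+\Psi's+\Psi s^2 .$$

Cauchy–Schwarz gives $\int_J|s|\le CS\sqrt{\log n}$ and $\int_J\rho|s|\le CRS$. Since $s$ is bounded and $\Psi\ge\max(0,d-C)$, we have $\int_Jf\Psi s^2\ge cS^2-C$. Integrating the first term of $H$ by parts, with bounded boundary terms, we obtain

$$\int_JHf\ge cS^2-C-CS\sqrt{\log n}.$$

Next, $|H|+|H'|\le C+C\rho(|s|+|s'|+|s''|)$. By Lemmas 1 and 2,

$$\Big|\int_JH\,d\nu\Big|\le C\tau R\,(1+S\log^6n).$$

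These three displays give $S\le C(1+\tau R)\log^6n$. Put $Q=1+\int_J(|s|+|s'|)$. By Lemma 2 again,

$$Q\le C(1+\tau R)\log^{11}n,\qquad\text{and so}\qquad(\tau+R^{-1})Q\le C\epsilon. \tag{A.5}$$

*The first-order conditions.* Take $t_1<t_2$ in $J$. Let $\chi$ be the indicator of $[t_1,t_2]$, and let $X=\langle\chi\rangle$. By (A.4), on $J$,

$$|X-\chi|+|X'|+|X''|\le C\big(e^{-c|x-t_1|}+e^{-c|x-t_2|}\big).$$

Summing (A.1) over the kernels in $[t_1,t_2]$ gives $\int(X'+Xs)\,d\mu=0$. By Lemma 3, the part of this integral outside $J$ is $O(e^{-cd(t_1)}+e^{-cd(t_2)})$, and so are the values of $X$ at the ends of $J$. By Lemma 1, replacing $d\mu$ by $f\,dx$ on $J$ costs at most $C\tau Q$.

Let $\theta=\log(p/f)$, and let $U$ be a primitive of $f\theta'=fs-f'$. Apart from the boundary terms just bounded, $\int_J(X'+Xs)f$ equals $\int_JXU'$. Replacing $X$ by $\chi$ yields

$$|U(t_2)-U(t_1)|\le E(t_1)+E(t_2),$$

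where

$$E(t)=C\Big(\tau Q+R^{-1}+e^{-cd(t)}+\int_Je^{-c|x-t|}|s(x)|\,dx\Big).$$

By (A.5), $E\le C$ on $J$ and $R^{-1}\int_JE\le C\epsilon$. Let $t_0$ minimize $E$ on $J$, and normalize $U(t_0)=0$. Then $|U|\le2E$, and

$$|\theta(t)-\theta(t_0)|=\Big|\frac{U(t)}{f(t)}+\int_{t_0}^t\frac{Uf'}{f^2}\Big|\le C\big(E(t)+\epsilon\big). \tag{A.6}$$

*Conclusion.* By (A.6), $\theta$ has bounded oscillation on $J$. So $p\ge c>1/\log n$ on $J$, and therefore $J=[0,R]$. Since $\int p=R$, also $p\le C$ on $[0,R]$. Thus $G$ has bounded mass on unit intervals, and $p$ has mass $O(1)$ outside $[0,R]$.

Integrating (A.6) gives $R^{-1}\int_0^R|p-e^{\theta(t_0)}f|\le C\epsilon$. Comparing total masses gives $|e^{\theta(t_0)}-1|\le C\epsilon$, which completes the proof. □

## III. Narrow Kernels

### A. Pinning

Notation (here $a>1/3$):

1. $A\preceq B$ means that for each $\gamma>0$, $|A|\le n^\gamma B$ for all large $n$, uniformly in the points, measures and densities under discussion. *Negligible* means $O(n^{-m})$ for every $m$.
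2. $\ell=n^\eta$, where $\eta>0$ is fixed so small that $\eta\le\kappa/2$, $\ell\le N^{1/32}$ and $\ell/R\le N^{-1/2}$. The last is possible because $a>1/3$.
3. $W_z=[z-\ell,z+\ell]$, for $\ell\le z\le R-\ell$. On $W_z$, $|f-f(z)|\le CN^{-1/2}$.
4. For any positive measure $G$, $p_G=\varphi*G$ and $D_G=\varphi*(\mu/p_G)$. Thus $D_{\lambda G}=D_G/\lambda$. When $G$ comes from a configuration $y$, $\partial_j\Lambda=D_G'(y_j)$ and $\sum_jD_G(y_j)=n$.
5. $G$ is *regular* if it has mass at most $C$ on unit intervals and $p_G\ge c$ on $[0,R]$. Then $p_G$ and $D_G$ are bounded and analytic on $|\operatorname{Im}\zeta|\le1$, so Lemma 2 applies to them.
6. $G$ is *$\varepsilon$-balanced on $W_z$* if it is regular, $D_G\le1+\varepsilon$ on $W_z$, and $D_G\ge1-\varepsilon$ on $W_z\cap\operatorname{supp}G$.
7. $G^*$ maximizes $\int\log p_G\,d\mu$ over positive measures of mass $R$, and $p^*=p_{G^*}$, $D^*=D_{G^*}$. It exists and is supported in $[0,R]$ ([2], Proposition 1). It satisfies $D^*\le1$, with equality on its support (Lindsay [9]).
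8. $\Omega=\sqrt{\log N}$. The *spectrum* of $h$ is the support of its Fourier transform $\int h(x)e^{-i\xi x}dx$.

**Lemma 4.** Let $G$ be a finite measure on $[0,R]$ with $D_G\le C$ on $[0,R]$ and $D_G\ge c$ on $\operatorname{supp}G$. Then $G$ is regular. In particular, $G^*$ is regular.

*Proof:* The upper bound on $D_G$ gives $\int_Id\mu/p_G\le C$ for every unit interval $I$. Hence, for $r\ge1$,

$$cG(I)\le\int_ID_G\,dG=\int\frac{\varphi*(1_IG)}{p_G}\,d\mu\le Cr+Ce^{-r}G(I).$$

Here we bounded the integrand by 1 within distance $r$ of $I$, and by $G(I)\varphi(\operatorname{dist}(x,I))/p_G$ elsewhere. A large fixed $r$ gives $G(I)\le C$.

Each unit interval $I\subset[0,R]$ has $\mu(I)\ge c$, so it contains a point where $p_G\ge c$. By the bound just proved, half of this value comes from mass within a bounded distance. That mass bounds $p_G$ below throughout $I$. □

**Lemma 5.** Let $G$ be $\varepsilon$-balanced on $W_z$, where $N^{-2}\le\varepsilon\preceq N^{-1}$. Then for $|x-z|\le\ell/2$:

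(a) $|p_G(x)-f(z)|+|p_G'(x)|\preceq N^{-1/2}$ and $D_G''(x)\preceq N^{-1}$;

(b) $|p_G(x)-p^*(x)|^2+\int_{[x,x+1]}(1-D^*)\,dG\preceq\varepsilon$.

*Proof:* (A weighted energy estimate, of Caccioppoli type.) Fix $x_0$ with $|x_0-z|\le\ell/2$ and $0<\gamma<\eta$. Put $\psi(x)=\operatorname{sech}(n^{-\gamma}(x-x_0))$. Contributions from outside $W_z$ to the integrals below are negligible. Let $G'$ be either $G^*$ or $f(z)\,dx$, and set

$$\Delta=G'-G,\qquad h=\varphi*\Delta,\qquad h_\psi=\varphi*(\psi\Delta),$$

$$\bar h(x)=n^{-2}+\int_{\lfloor x\rfloor}^{\lfloor x\rfloor+1}|h|,\qquad Z^2=\int\psi\bar h^2dx .$$

By Lemma 2, $h^{(k)}\preceq\bar h$ for each fixed $k$. Also $|\psi^{(k)}(u)|\le C_kn^{-k\gamma}e^{|u-x|}\psi(x)$.

In $h_\psi(x)=\int\varphi(x-u)\psi(u)\,\Delta(du)$, expand $\psi$ about $x$ to a fixed order exceeding $1+2/\gamma$. Each $\int(u-x)^k\varphi(x-u)\,\Delta(du)$ is a linear combination of $h(x),\dots,h^{(k)}(x)$. The same expansion applies with $\varphi'$ in place of $\varphi$. Therefore

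$$h_\psi-\psi h\preceq n^{-\gamma}\psi\bar h,\qquad|h_\psi|+|h_\psi'|\preceq\psi\bar h .$$

Lemma 1 gives $\int\psi h^2d\nu\preceq\tau Z^2$, and Cauchy–Schwarz gives $\int\psi h^2dx\ge cZ^2-Cn^{\gamma-4}$. It follows that

$$\int\psi\,(D_G-D_{G'})\,d\Delta=\int\frac{h_\psi h}{p_Gp_{G'}}\,d\mu\ge cZ^2-n^{-3}. \tag{A.7}$$

First take $G'=G^*$. Since $D^*=1$ on the support of $G^*$, the left side of (A.7) equals

$$\int\psi(D_G-1)\,dG^*+\int\psi(1-D_G)\,dG-\int\psi(1-D^*)\,dG .$$

The first two terms are at most $C\varepsilon n^\gamma$. So $Z^2+\int\psi(1-D^*)\,dG\le C\varepsilon n^\gamma$. Since $\bar h(x_0)\le CZ$ and $\gamma$ is arbitrarily small, this proves (b).

Now take $G'=f(z)\,dx$. By Lemma 1,

$$\int\psi(D_{G'}-1)\,d\Delta=\frac1{f(z)}\int h_\psi\,\big(d\mu-f(z)\,dx\big)\preceq N^{-1/2}n^{\gamma/2}Z .$$

On $W_z$ we have $D_G-1\le2\varepsilon-|1-D_G|$, so

$$\int\psi(D_G-1)\,d\Delta\le C\varepsilon n^\gamma-f(z)\int\psi|1-D_G|\,dx .$$

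With (A.7), these give $Z^2+\int\psi|1-D_G|\,dx\preceq n^\gamma/N$. Lemma 2, applied to $h$ and to $1-D_G$, proves (a). □

We next record some Fourier estimates. Say that $H$ has *size $M$ about $t$* if $(1+|x-t|)^mH(x)\preceq M$ for every $m$. If a smooth function and each of its derivatives have $L_1$ norm $\preceq M$, then its inverse Fourier transform has size $M$ about 0. Sizes multiply under convolution.

Let $1\le\omega\le2\Omega$, so that $e^{C\omega}\preceq1$. Let $K_\omega$ have an even smooth transform, equal to 1 on $[-\omega,\omega]$ and 0 off $[-\omega-1,\omega+1]$, with derivatives bounded independently of $\omega$. Fix a real Schwartz function $P$ with spectrum in $[-\frac12,\frac12]$ and $P(0)=1$, and put

$$k_t(x)=P(x-t)\cos\omega(x-t).$$

The transform of $\varphi$ is $e^{-\xi^2/2}$, and so:

(F1) $K_\omega$ and $K_\omega'$ have size 1 about 0. The function $\varphi-K_\omega*\varphi$ and its derivative have size $e^{-\omega^2/2}$ about 0.

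(F2) $\varphi*k_t$ and $\varphi'*k_t$ have size $e^{-\omega^2/2}$ about $t$.

(F3) If $H$ has size 1 about $t$ and spectrum in $[-\omega-2,\omega+2]$, then $H=\varphi*H^\#$, where $H^\#$ has size $e^{\omega^2/2}$ about $t$.

For (F3), multiply the transform of $H$ by $e^{\xi^2/2}$ and by the transform of $K_{\omega+2}$.

Suppose $G$ is regular, and $p_G-g_0\preceq N^{-1/2}$ within $\ell/4$ of $t$ for some constant $g_0$. For $H$ as in (F3), we get the quadrature formula

$$\int H\,dG-g_0\int H\,dx=\int H^\#(p_G-g_0)\,dx\preceq e^{\omega^2/2}N^{-1/2}. \tag{A.8}$$

The next lemma is a simple case of Beurling's sampling theorem with derivatives (see [6]). Jensen's formula, used in its proof, was applied to mixture likelihoods by Polyanskiy and Wu [10].

**Lemma 6.** Fix $0<b<2\pi$. Let $B$ be bounded, with spectrum in $[-b,b]$. If every closed unit interval contains a point where $|B|+|B'|\le\delta$, then $\sup|B|\le C_b\,\delta$.

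*Proof:* Otherwise, after scaling and translation, there are such functions with $\sup|B|=1$, $|B(0)|\ge1/2$ and $\delta\to0$. They satisfy $|B(\zeta)|\le e^{b|\operatorname{Im}\zeta|}$, so a subsequence converges locally uniformly. The limit is nonzero at 0 and has a multiple zero in every closed unit interval. It therefore has at least $4r-C$ zeros in $[-r,r]$. Jensen's formula gives $4r\le2br/\pi+O(\log r)$, contradicting $b<2\pi$. □

**Lemma 7.** Under the hypotheses of Lemma 5, $D_G(z)-D^*(z)\preceq\sqrt{\varepsilon/N}$.

*Proof:* Fix $0<b<b'<1$, and $r>\pi$ with $rb<\pi b'$. The lowest Dirichlet eigenvalue of $[-\frac12,\frac12]$ is $\pi^2$. So there is a real Schwartz function $P_1$, with spectrum in that interval, such that $\int x^2P_1^2<r^2\int P_1^2$. The function $H(x)=(r^2-x^2)P_1(x)^2$ has spectrum in $[-1,1]$ and positive integral, and it is nonpositive off $[-r,r]$.

Apply (A.8) to $H(b'\Omega(x-t))$, where $|t-z|\le\ell/4$. The main term is at least $c/\Omega$, and the error is $\preceq N^{(b'^2-1)/2}$. So every closed interval of length $\rho=2r/(b'\Omega)$ centered within $\ell/4$ of $z$ has $G$-mass at least $c/\Omega$. By Lemma 5(b), it contains a point $u\in\operatorname{supp}G$ with $1-D^*(u)\preceq\varepsilon$.

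The functions $1-D^*$ and $1+\varepsilon-D_G$ are nonnegative on $W_z$, and both are $\preceq\varepsilon$ at $u$. Near $u$ their second derivatives are $\preceq1/N$, by Lemma 5(a) applied to $G^*$ and to $G$. Taylor's formula with steps $\pm\sqrt{\varepsilon N}$ shows that their first derivatives at $u$ are $\preceq\sqrt{\varepsilon/N}$. Thus $E=D_G-D^*$ satisfies

$$|E(u)|+|E'(u)|\preceq\sqrt{\varepsilon/N}. \tag{A.9}$$

Now $E=\varphi*m$, where $m=(1/p_G-1/p^*)\mu$. The variation of $m$ on unit intervals is bounded, and within $\ell/2$ of $z$ it is $\preceq\sqrt\varepsilon$, by Lemma 5(b). Put $E_0=K_{b\Omega}*E$. By (F1), within $\ell/3$ of $z$,

$$|E-E_0|+|E'-E_0'|\preceq\sqrt\varepsilon\,N^{-b^2/2}. \tag{A.10}$$

The function $B(x)=P(x-z)E_0(x)$ has spectrum in $[-b\Omega-2,b\Omega+2]$. Both $B$ and $B'$ are negligible for $|x-z|\ge\ell/5$. With (A.9) and (A.10), this shows that every closed interval of length $\rho$ contains a point where $|B|+|B'|\preceq\sqrt\varepsilon N^{-b^2/2}$.

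Since $\rho(b\Omega+2)\to2rb/b'<2\pi$, Lemma 6 applies to $B(\rho\,\cdot)$. Hence $B(z)$, and with it $E(z)$, is $\preceq\sqrt\varepsilon N^{-b^2/2}$. Finally, $b$ may be taken arbitrarily close to 1. □

Let $z_k=20k\ell$, for those $k\ge1$ with $z_k\le R-20\ell$.

**Lemma 8.** Let $t_k$ minimize $D^*$ on $W_{z_k}$. Then $N^{-1}\preceq1-D^*(t_k)$, uniformly in $k$.

*Proof:* Fix a rational $b\in(1,2)$ and take $\omega=b\Omega$. We first show that for each $z=z_k$ there is a $t$ with $|t-z|\le\ell/4$ and

$$\Big|\int k_t\,d\mu\Big|\ge cN^{-1/2}. \tag{A.11}$$

Divide $[z-\ell/4,z+\ell/4]$ into $\lfloor\sqrt\ell\rfloor$ equal blocks. Condition on the block, if any, containing each observation. By Lemma 1 we may suppose that each block $I$ contains at least $cN|I|$ observations.

With $t$ the center of $I$, the sums $\sum_{x_i\in I}k_t(x_i)$ are conditionally independent. Each has bounded i.i.d. terms, with second moment at least $c/|I|$ and mean $O(1/|I|)$. So each sum has variance at least $cN$. By the Berry–Esseen theorem, whatever its mean, it exceeds $c'\sqrt N$ in absolute value with probability at least $1/2$.

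All the blocks fail with probability at most $2^{-\lfloor\sqrt\ell\rfloor}$, which is summable over $k$ and $n$. Observations outside $I$ contribute negligibly to $\int k_t\,d\mu$. This proves (A.11).

By (F3),

$$\int k_t\Big(dx-\frac{d\mu}{p^*}\Big)=\int k_t^\#\,(1-D^*)\,dx\preceq N^{b^2/2}\big(1-D^*(t_k)\big)+n^{-2}. \tag{A.12}$$

To bound the left side below, put $h=p^*-f(z)$, and expand

$$\frac1{p^*}=\frac1{f(z)}-\frac h{f(z)^2}+O(h^2).$$

We have $\int k_t\,dx=0$. By Lemmas 1 and 5(a), both $\int|k_t|h^2d\mu$ and $\int k_th\,(d\mu-f(z)\,dx)$ are $\preceq1/N$. By (F2),

$$\int k_th\,dx=\int(\varphi*k_t)\,dG^*\preceq N^{-b^2/2}.$$

So (A.11) supplies the dominant term, and the left side of (A.12) is at least $cN^{-1/2}$ in absolute value. Therefore $N^{-(1+b^2)/2}\preceq1-D^*(t_k)$, and $b$ may be taken arbitrarily close to 1. □

**Theorem 2.** For $\beta\in B_n$ put $g(x)=\beta(\sigma_nx)$. Some local maximizer of $\Lambda$ satisfies $R^{-1}\int|p-g|\preceq N^{-1/2}$. When $\beta=\alpha_0$, every global maximizer does.

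*Proof:* On $[0,R]$ the function $V_0=f/g$ has values in $[1/K,K]$ and Lipschitz constant at most $Cn^{-\kappa}/N$. Call the points $t_k$ *walls*.

Define a step function $V$ as follows. On each component of the complement of the walls in $\mathbb R$, let $V$ be constant, equal to one of the values that $V_0$ takes there. At a wall, let $V$ be the smaller of the two adjacent values. The jumps of $V$, and $\sup_{[0,R]}|V-V_0|$, are at most

$$\delta=Cn^{-\kappa/2}/N .$$

Let $y$ maximize

$$F(y)=\Lambda(y)-n\log\bar V,\qquad\text{where }\ \bar V=\frac1n\sum_jV(y_j).$$

Moving a kernel from outside $[0,R]$ to the nearer endpoint strictly increases $F$, and $F$ is upper semicontinuous. So a maximizer exists, and it lies in $[0,R]^n$. If $\beta=\alpha_0$, then $F=\Lambda$.

We will show that $p$ is close to $g$, and that no kernel lies on a wall. Then $\bar V$ is constant near $y$, so $y$ is a local maximizer of $\Lambda$. Write $D=D_G$. We use the following consequence of maximality:

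$(*)$ If a change of configuration replaces $V(y_j)$ by $V(u)$ and leaves all other $V(y_i)$ unchanged, it increases $\Lambda$ by at most $(V(u)-V(y_j))/\bar V$.

*Step 1: moving one kernel.* Move kernel $j$ to $u\in[0,R]$, and put $r_i=\varphi(x_i-u)/(Np(x_i))$. By $(*)$,

$$\sum_i\log\big(1-w_j(x_i)+r_i\big)\le\frac{V(u)-V(y_j)}{\bar V}. \tag{A.13}$$

Note that $\sum_ir_i=D(u)$ and $\sum_iw_j(x_i)=D(y_j)$.

In each interval $[m,m+1)$, $m\in\mathbb Z$, discard one leftmost and one rightmost kernel. At least $n/2$ kernels remain. Each of them lies between two other kernels $y',y''$ within distance 1. Hence $\varphi(x-y_j)\le C(\varphi(x-y')+\varphi(x-y''))$ for all $x$, and $w_j\le1-c$. Since $\sum_jD(y_j)=n$, one of the remaining kernels has $D(y_j)\le2$.

Use this $j$ in (A.13), together with $1-w+r\ge(1-w)(1+r)$. The result is that $\sum_i\log(1+r_i)\le C$ for every $u$. So each unit interval in $[0,R]$, having at least $cN$ observations, contains a point where $p\ge c$. By (A.3), $p\ge e^{-C\sqrt{\log n}}$ on $[0,R]$. Thus all $r_i$ and $w_j(x_i)$ are $\preceq1/N$, and $D\le C$ on $[0,R]$.

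We may now linearize (A.13) for all $j$ and $u$:

$$D(u)-V(u)/\bar V\le D(y_j)-V(y_j)/\bar V+\varepsilon_0,\qquad\varepsilon_0=e^{C\sqrt{\log n}}/N .$$

The average of $D-V/\bar V$ over the kernels is zero. So this function is at most $\varepsilon_0$ on $[0,R]$, and at least $-\varepsilon_0$ at each kernel. By Lemma 4, $G$ is regular. Moreover, for each $z\in[\ell,R-\ell]$, the measure $(V_0(z)/\bar V)\,G$ is $C\varepsilon_0$-balanced on $W_z$. Lemma 5(a) gives

$$p(z)-\bar Vg(z)\preceq N^{-1/2},\qquad D''(z)\preceq N^{-1}. \tag{A.14}$$

Both $p$ and $g$ have integral $R$, of which $O(\ell)$ lies outside $[\ell,R-\ell]$. Hence $\bar V-1\preceq N^{-1/2}$, and $R^{-1}\int|p-g|\preceq N^{-1/2}$.

*Step 2: moving one kernel while the others compensate.* The error $\varepsilon_0$ is no smaller than the dips found in Lemma 8, and must be reduced by a power of $n$. Fix a wall $t$, a kernel $y_j\in W_t$ and a point $u\in W_t$. Put $g_0=g(t)$. By Step 1, $p-g_0\preceq N^{-1/2}$ within $10\ell$ of $t$.

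Take $\omega=\Omega/4$, so that $e^{-\omega^2/2}=N^{-1/32}$. Let $\chi$ be the indicator of the interval between $y_j$ and $u$, multiplied by the sign of $u-y_j$. Define

$$v=-\frac1{g_0}\Big(K_\omega*\chi-(K_\omega*\chi)(t)\,k_t\Big).$$

Then $v(t)=0$ and $|v|+|v'|\preceq1$. Also $v$ has spectrum in $[-\omega-1,\omega+1]$, and it is negligible farther than $2\ell$ from $t$. By (F1) and (F2),

$$\varphi'*(\chi+g_0v)\preceq N^{-1/32}. \tag{A.15}$$

We also have, for $|x-t|\le3\ell$,

$$\varphi'*(vG)(x)-g_0\,\varphi'*v(x)\preceq N^{-1/32}. \tag{A.16}$$

Indeed, by (F1), replacing $\varphi'$ by $K_\omega*\varphi'$ costs $\preceq N^{-1/32}$. The function $(K_\omega*\varphi')(x-\cdot)\,v(\cdot)$ has size 1 about $x$ and spectrum in $[-2\omega-2,2\omega+2]$. So by (A.8) what remains is $\preceq N^{1/8-1/2}$.

Now move kernel $j$ to $u$. At the same time, move every other kernel within $2\ell$ of $t$ from $y_i$ to $\tilde y_i=y_i+v(y_i)/N$. Because $v(t)=0$ and $v'\preceq1$, none of these other kernels reaches, crosses or leaves a wall. By $(*)$, $\Lambda$ increases by at most $C\delta$.

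Write the new density as $p+q/N$. By Taylor's formula,

$$q+\varphi'*\chi+\varphi'*(vG)\preceq1/N .$$

So (A.15) and (A.16) give $q\preceq N^{-1/32}$ within $3\ell$ of $t$. Elsewhere $q$ is negligible. The increase in $\Lambda$ is at least

$$\int\frac qp\,d\mu-\frac CN\int q^2d\mu
=D(u)-D(y_j)+\sum_{i}\big(D(\tilde y_i)-D(y_i)\big)-\frac CN\int q^2d\mu ,$$

where the sum runs over the $O(\ell N)$ other kernels that were moved.

The last term is $\preceq\ell N^{-1-1/16}$. In the sum, $D'(y_i)v(y_i)=0$ for each $i$: either $y_i=t$, or $y_i$ is not a wall and $\partial_i\Lambda=0$. By (A.14), each term of the sum is therefore $\preceq N^{-3}$. We conclude that, for some fixed $\kappa'>0$,

$$D(u)\le D(y_j)+\varepsilon_1\quad\text{for all }u,y_j\in W_t,\qquad\text{where }\ \varepsilon_1=n^{-\kappa'}/N\ge N^{-2}. \tag{A.17}$$

*Step 3: the walls are empty.* Suppose a kernel lies at the wall $t$. Put $\lambda=D(t)$, so that $c\le\lambda\le C$. Apply (A.17) first with $y_j=t$ and then with $u=t$. This shows that $\lambda G$ is $C\varepsilon_1$-balanced on $W_t$. Since $D_{\lambda G}(t)=1$, Lemma 7 gives

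$$1-D^*(t)\preceq\sqrt{\varepsilon_1/N}=n^{-\kappa'/2}/N .$$

This contradicts Lemma 8. □

### B. The Worst Local Maximum

*Proof of Theorem 3:* The upper bounds are Theorem 1.

For $a\le1/3$, consider any $y$. Either $\int_0^1|p-f|\ge c$, or $p\ge c$ somewhere in $[0,1]$. In the second case (A.3) gives $p\ge n^{-o(1)}$ on $[-1,0)$, where $f=0$. Hence every member of $S_n^2$ has error at least $\sigma_nn^{-o(1)}$.

For $1/3<a\le1/2$, apply Theorem 2 to

$$\beta_n(x)=\alpha_0(x)\Big(1+\frac{n^{-\kappa}}{n\sigma_n^2}\,(x-m)\Big),$$

where $m$ is the mean of $\alpha_0$. Here $\|\beta_n-\alpha_0\|=n^{-(1-2a)-\kappa+o(1)}$. For small $\kappa$, this exceeds $(n\sigma_n)^{-1/2}$ by a power of $n$. Let $\kappa\downarrow0$ along a sequence.

For $a>1/2$, take $\kappa<2a-1$, so that the permitted Lipschitz constant tends to infinity. Theorem 2, with $K=1,2,\dots$, then covers every density $\beta$ for which $\beta/\alpha_0$ is positive and Lipschitz on $[0,1]$. These are $L_1$-dense among the densities on $[0,1]$. □

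## IV. Starting from the Kernel Estimator

*Proof of Proposition 1:* The rescaled kernel estimator is $p_0=\varphi*\mu$. By Lemma 1, on $[0,R]$,

$$p_0\ge c,\qquad|p_0-f|\le C\big(\tau+R^{-1}+e^{-x}+e^{-(R-x)}\big).$$

So $\int\log(p_0/f)\,d\mu\ge-C(1+\tau R)$. The same bound holds for the rescaled version $p$ of any $\alpha\in T_n$.

On $[0,R]$ put $h=\log\frac{p+f}{2f}$, so that $h\ge\frac12\log(p/f)$. As in (A.3), $|p'|\le C\sqrt{\log n}\,p+n^{-2}$, and hence $|h|+|h'|\le C\log n$. By Lemma 1 and the inequality $\log x\le2(\sqrt x-1)$,

$$\int\Big(\sqrt{(p+f)/2}-\sqrt f\Big)^2dx\le-\int_0^Rhf\,dx\le C(1+\tau R\log n).$$

By Cauchy–Schwarz, $\|\alpha-\alpha_0\|^2\le C(\sigma_n+\tau\log n)$, which tends to zero. □
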